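# Is Chaining Needed: A Merging Proof of the Robust Rademacher Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

More et al. [10] relate the law of robustness to robust generalization by bounding the localized Rademacher complexity of the adversarial squared loss. For $L$-Lipschitz predictors on a domain of diameter $D$ in dimension $d\ge3$, their bound is $C_d\big((1+LD)n^{-1/d}+\sqrt{r/n}\big)$. Their proof uses entropy estimates, a localization theorem and chaining. We replace all three by an induction on the number of points, in which each step merges two nearby points of small weight. i) We obtain the bound for every sample, with an absolute constant, without the term $\sqrt{r/n}$, and on any bounded domain. ii) We recover their lower bounds on $L$ from a single inequality that involves neither the perturbation radius $\rho$ nor the localization radius $r$.

## 1 Introduction

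A predictor that fits noisy labels below the noise level must vary quickly somewhere. Bubeck and Sellke [4] quantified this law of robustness for isoperimetric covariates and asked how it relates to robust generalization. Wu et al. [14] proved that on a bounded domain the Lipschitz constant must be $\Omega(n^{1/d})$, whatever the distribution.

More et al. [10] approach the question of Bubeck and Sellke through the class $\mathcal L_\rho(r)$ of robust squared losses with second moment at most $r$. Their main theorem [10, Theorem 3] states that, on a compact connected domain in dimension $d\ge3$,

$$
\mathfrak R_n(\mathcal L_\rho(r))\le C_d\left((1+LD)n^{-1/d}+\sqrt{r/n}\right),\qquad 0\le r\le16. \tag{1}
$$

They deduce from it a compatibility condition and lower bounds on $L$ [10, Corollaries 3 and 4].

We give a short proof of these results. The difficulty in (1) lies in the rate $n^{-1/d}$, which we obtain as follows. Regard the Rademacher signs as random weights placed on the sample points, scaled to have total variance one. When $k$ points remain, more than half of them carry variance at most $2/k$, and two of those lie within distance $O(Dk^{-1/d})$. Moving one of these two weights onto the other point costs $O(LDk^{-1/2-1/d})$, simultaneously for all $L$-Lipschitz functions. Summing over $k$ gives the rate.

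One contraction step then passes from predictors to robust losses. We prove both steps in full, so the proof of (1) uses no external theorem. The lower bounds on $L$ also use the textbook Rademacher generalization inequality, as they do in [10].

## 2 Related Work

### 2.1 Laws of robustness and robust generalization

The proof of (1) in [10] first bounds the metric entropy of Lipschitz functions by quantizing them along a spanning tree of a net. It transfers this bound to robust losses and to their differences. It then applies the localization theorem and the chaining lemma of Lei et al. [7].

A shorter route can be assembled from existing results. One may discard the localization, apply the robust-to-clean reduction [10, Theorem 1], and quote the Rademacher bound for Lipschitz functions from [14] or from von Luxburg and Bousquet [12]. That route leaves the entropy estimate and the chaining inside the citation. Our argument removes them.

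### 2.2 Proofs of the rate $n^{-1/d}$

The same rate governs the convergence of empirical measures in the Wasserstein distance, where it goes back to Dudley [5]. Two standard proofs in that setting avoid the entropy of function classes. The Fourier proof of Bobkov and Ledoux [2] uses periodic extension, Parseval's identity and heat-kernel smoothing, and then optimizes the smoothing time. The partition proof [3, 5, 6, 13] builds nested partitions of the domain, sums the discrepancies over cells and levels, bounds a remainder at the finest level, and then chooses the depth.

The partition proof is the closest to ours, since it also moves mass over short distances and uses only second moments. Our induction needs no partitions, levels, remainder or tuning parameter. Partitioning into cubes also costs a factor $\sqrt d$ in the Euclidean norm, which the induction avoids. More careful partitions avoid it too, with better numerical constants than ours; see Fournier [6].

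### 2.3 Closest pairs and contraction

Repeatedly removing a closest pair, whose distance is bounded by packing, is a classical device for Euclidean matching problems; see Avis [1]. Pairing points and pooling their weights is used in network design [16]. What we add is the restriction to points of small variance, together with an induction hypothesis, orthogonality, that survives merging. We have not seen this proof of the rate elsewhere.

The passage to robust losses uses known ideas. The upper and lower envelopes come from [10]. The coordinate-by-coordinate replacement is Maurer's vector form [8] of the contraction proof of Meir and Zhang [9].

## 3 Lipschitz Predictors and Merging

### 3.1 Notation

Let $d\ge3$, and let $\mathcal X\subset\mathbb R^d$ be a nonempty Borel set of Euclidean diameter $D<\infty$. It need not be closed or connected. Let $P$ be the law of $(X,Y)\in\mathcal X\times[-1,1]$, and put $\sigma^2=\mathbb E\operatorname{Var}(Y\mid X)$. The sample $S=\{(X_i,Y_i)\}_{i=1}^n\sim P^n$ has empirical measure $P_n$.

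Fix $L,\rho\ge0$ and put $\mathcal X_\rho=\{x+u:x\in\mathcal X,\ \|u\|\le\rho\}$. We write $\mathcal F_L$ for the $L$-Lipschitz functions $\mathcal X_\rho\to[-1,1]$, and $\mathcal H_L$ for the $L$-Lipschitz functions $\mathcal X\to[-1,1]$. The robust loss of $f\in\mathcal F_L$ is

$$
\ell_{\rho,f}(x,y)=\sup_{\|u\|\le\rho}\big(f(x+u)-y\big)^2 .
$$

Its population and empirical risks are $R_\rho(f)=P\ell_{\rho,f}$ and $\widehat R_\rho(f)=P_n\ell_{\rho,f}$. The global and localized loss classes are

$$
\mathcal L_\rho=\{\ell_{\rho,f}:f\in\mathcal F_L\},\qquad
\mathcal L_\rho(r)=\{g\in\mathcal L_\rho:Pg^2\le r\}.
$$

For independent uniform signs $\xi_1,\dots,\xi_n$, set

$$
\widehat{\mathfrak R}_S(\mathcal G)=\mathbb E_\xi\sup_{g\in\mathcal G}\frac1n\sum_{i=1}^n\xi_i\,g(X_i,Y_i),
\qquad
\mathfrak R_n(\mathcal G)=\mathbb E_S\widehat{\mathfrak R}_S(\mathcal G).
$$

Members of $\mathcal H_L$ are evaluated at $X_i$ alone, and the empty class has complexity zero. All our classes are separable in the supremum norm, so the suprema are measurable.

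### 3.2 The merging lemma

A sum of two signs is no longer a sign, but it remains orthogonal to the other signs. We therefore run the induction for orthogonal weights.

**Lemma 1 (Merging).** *Let $x_1,\dots,x_n\in\mathcal X$ be fixed points, not necessarily distinct. Let $q_1,\dots,q_n$ be real random variables with $\sum_i\mathbb E q_i^2=1$ and $\mathbb E q_iq_j=0$ for $i\ne j$. Then*

$$
\mathbb E\sup_{h\in\mathcal H_L}\sum_{i=1}^n q_i\,h(x_i)\le 1+3LD\sum_{k=2}^n\left(\frac2k\right)^{1/2+1/d}.
$$

*Proof.* For $n=1$, the left side is $\mathbb E|q_1|\le1$.

Let $n\ge2$, and call an index $i$ *light* if $\mathbb E q_i^2\le2/n$. Since the second moments sum to one, the number $m$ of light indices exceeds $n/2$. In particular $m\ge2$.

Choose distinct light indices $a,b$ that minimize $s=\|x_a-x_b\|$. The $m$ open balls of radius $s/2$ around the light points are disjoint. Since $s\le D$, they lie in the ball of radius $3D/2$ around $x_a$. Comparing volumes gives $ms^d\le(3D)^d$, and so $s\le3D(2/n)^{1/d}$.

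For every $h\in\mathcal H_L$,

$$
q_ah(x_a)+q_bh(x_b)\le(q_a+q_b)\,h(x_b)+Ls\,|q_a|.
$$

The last term does not depend on $h$. Because $a$ is light, its expectation is at most $Ls\sqrt{2/n}\le3LD(2/n)^{1/2+1/d}$, which is the term $k=n$ of the claimed bound.

Now delete the index $a$ and replace $q_b$ by $q_a+q_b$. The remaining $n-1$ weights are orthogonal, and their second moments still sum to one. The induction hypothesis supplies the other terms. $\square$

Take $q_i=\xi_i/\sqrt n$ and divide by $\sqrt n$. For $d\ge3$, the sum over $k$ is at most $2\int_0^n t^{-1/2-1/d}\,dt\le12\,n^{1/2-1/d}$. Hence every sample satisfies

$$
\widehat{\mathfrak R}_S(\mathcal H_L)\le n^{-1/2}+36\,LD\,n^{-1/d}. \tag{2}
$$

## 4 Global and Local Complexity of the Robust Loss

The robust loss at $x$ depends on $f$ only through its largest and smallest values near $x$. This gives the following comparison, whose constant is that of [10, Theorem 1].

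**Lemma 2 (From robust losses to predictors).** *Every sample satisfies $\widehat{\mathfrak R}_S(\mathcal L_\rho)\le8\,\widehat{\mathfrak R}_S(\mathcal H_L)$.*

*Proof.* For $f\in\mathcal F_L$ and $x\in\mathcal X$, let $f^+(x)$ and $f^-(x)$ be the maximum and minimum of $f(x+u)$ over $\|u\|\le\rho$. Each translate $x\mapsto f(x+u)$ belongs to $\mathcal H_L$, which is closed under pointwise suprema and infima. Thus $f^\pm\in\mathcal H_L$. By convexity of the square,

$$
a_i(f):=\ell_{\rho,f}(X_i,Y_i)=\max_\pm\big(f^\pm(X_i)-Y_i\big)^2 .
$$

Take new independent signs $\xi_i^+,\xi_i^-$, and set $W_i(f)=4\xi_i^+f^+(X_i)+4\xi_i^-f^-(X_i)$. The map $t\mapsto(t-Y_i)^2$ is $4$-Lipschitz on $[-1,1]$, and $\mathbb E|\xi_i^+u+\xi_i^-v|=\max(|u|,|v|)$ for real $u,v$. So for all $f,g\in\mathcal F_L$,

$$
a_i(f)-a_i(g)\le\mathbb E\,|W_i(f)-W_i(g)|. \tag{3}
$$

For any bounded $H:\mathcal F_L\to\mathbb R$, it follows that

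$$
\begin{aligned}
2\,\mathbb E\sup_f\big[H(f)+\xi_ia_i(f)\big]
&=\sup_{f,g}\big[H(f)+H(g)+a_i(f)-a_i(g)\big]\\
&\le\mathbb E\sup_{f,g}\big[H(f)+H(g)+|W_i(f)-W_i(g)|\big]\\
&=2\,\mathbb E\sup_f\big[H(f)+W_i(f)\big].
\end{aligned}
$$

For the last equality, drop the absolute value by the symmetry between $f$ and $g$, and use that $-W_i$ has the same law as $W_i$.

Apply this for $i=1,\dots,n$ in turn, with $H=\sum_{j<i}W_j+\sum_{j>i}\xi_ja_j$, conditionally on the signs that occur in $H$. We obtain

$$
n\,\widehat{\mathfrak R}_S(\mathcal L_\rho)\le\mathbb E\sup_f\sum_{i=1}^nW_i(f)\le 8n\,\widehat{\mathfrak R}_S(\mathcal H_L),
$$

where the second inequality takes separate suprema over $f^+$ and $f^-$. $\square$

**Theorem 1 (Robust Rademacher bound).** *Let $C=288$. For all $L,\rho,r\ge0$ and every sample $S$,*

$$
\widehat{\mathfrak R}_S(\mathcal L_\rho(r))\le\widehat{\mathfrak R}_S(\mathcal L_\rho)\le 8n^{-1/2}+288\,LD\,n^{-1/d}\le C(1+LD)\,n^{-1/d}.
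$$

*In particular, (1) holds with $C_d=C$ for every $d\ge3$.*

*Proof.* Use the inclusion $\mathcal L_\rho(r)\subseteq\mathcal L_\rho$, then Lemma 2, then (2). Averaging over $S$ gives (1). $\square$

**Remark 1 (The intermediate clean class).** Theorem 1 of [10] states Lemma 2 in two stages:

$$
\widehat{\mathfrak R}_S(\mathcal L_\rho)\le2\,\widehat{\mathfrak R}_S(\{\ell_{0,h}:h\in\mathcal H_L\})\le8\,\widehat{\mathfrak R}_S(\mathcal H_L).
$$

We do not need this form, but the same proof gives it, because the replacement works for any independent, bounded, symmetric $W_i$ satisfying (3). For the first stage, take $W_i(f)=\sum_\pm\xi_i^\pm(f^\pm(X_i)-Y_i)^2$. For the second, index by $h\in\mathcal H_L$ and take $a_i(h)=(h(X_i)-Y_i)^2$ and $W_i(h)=4\xi_i^+h(X_i)$.

## 5 Lipschitz Scaling from the Robust Rademacher Bound

Fix $L\ge0$, $0<\varepsilon<\sigma^2$ and $\delta\in(0,1)$, and put $\tau=4\sqrt{\log(1/\delta)/(2n)}$. We use the standard generalization inequality ([11, Theorem 3.3], rescaled; see also [15]). It says that if the functions in $\mathcal G$ take values in $[0,4]$, then with probability at least $1-\delta$,

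$$
Pg-P_ng\le2\mathfrak R_n(\mathcal G)+\tau\qquad\text{for all }g\in\mathcal G.
$$

By Theorem 1, for each $\rho\ge0$ we therefore have, with probability at least $1-\delta$,

$$
R_\rho(f)-\widehat R_\rho(f)\le2C(1+LD)n^{-1/d}+\tau\qquad\text{for all }f\in\mathcal F_L. \tag{4}
$$

Fitting below the noise level is a condition on the clean loss. The case $\rho=0$ of (4) therefore serves for every perturbation radius.

**Corollary 1 (Overfitting forces a large Lipschitz constant).** *With probability at least $1-\delta$, the following holds for all $\rho\ge0$ at once. If some $f\in\mathcal F_L$ has $\widehat R_0(f)\le\sigma^2-\varepsilon$, then*

$$
\varepsilon\le2C(1+LD)n^{-1/d}+\tau. \tag{5}
$$

*Proof.* Take the event in (4) at radius zero, where the predictor class is $\mathcal H_L$. This class contains the restriction of $f$ to $\mathcal X$. Since $R_0(f)=\sigma^2+\mathbb E\big(f(X)-\mathbb E[Y\mid X]\big)^2\ge\sigma^2$, we have $R_0(f)-\widehat R_0(f)\ge\varepsilon$. $\square$

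Inequality (5) is the law $L=\Omega(\varepsilon n^{1/d})$ of Wu et al. [14], with explicit constants. To deduce the localized statements of [10], we use their quantities

$$
\Delta=\varepsilon-2Cn^{-1/d}-2C\sqrt{r/n}-\tau,
\qquad
B=2\rho\sqrt{\sigma^2-\varepsilon}+2CDn^{-1/d}.
$$

**Corollary 2 (The localized inequalities).** *On the event of Corollary 1, let $\rho,r\ge0$, and suppose that some $f\in\mathcal F_L$ has $\widehat R_0(f)\le\sigma^2-\varepsilon$. Then*

$$
\varepsilon-2L\rho\sqrt{\sigma^2-\varepsilon}-L^2\rho^2\le2C\left((1+LD)n^{-1/d}+\sqrt{r/n}\right)+\tau. \tag{6}
$$

*If also $\Delta>0$, then $D>0$ and*

$$
L\ \ge\ \frac{\Delta\,n^{1/d}}{2CD}\ \ge\ \frac{2\Delta}{B+\sqrt{B^2+4\rho^2\Delta}}\ \ge\ \frac{\Delta}{B+\rho\sqrt\Delta}. \tag{7}
$$

*Proof.* Passing from (5) to (6) only decreases the left side and increases the right side.

Inequality (5) also gives $\Delta\le2CDn^{-1/d}L$. When $\Delta>0$, this forces $D>0$ and proves the first inequality in (7). The second holds because its denominator is at least $2B\ge4CDn^{-1/d}$. The third follows from $\sqrt{B^2+4\rho^2\Delta}\le B+2\rho\sqrt\Delta$. $\square$

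For $\rho>0$, the third expression in (7) equals $\big(-B+\sqrt{B^2+4\rho^2\Delta}\big)/(2\rho^2)$. Thus (6) and (7) contain Corollaries 3 and 4 of [10], including the cases $\rho=0$ and $D=0$ treated in their appendix. Their hypothesis $P\ell_{\rho,f}^2\le r$ is not needed.

## 6 Discussion

The bound (1) rests on two facts. Two light points can always be merged cheaply, and the adversary affects the loss only through two Lipschitz envelopes. The entropy estimate [10, Theorem 2] and the localization theorem play no part. The only geometric input is a comparison of volumes of balls, so the proof applies unchanged to any norm on $\mathbb R^d$.

The proof also clarifies the roles of $\rho$ and $r$. More et al. interpret their localized bound as a change in the order of $L$. Their inequality is valid, but it follows from (5), in which neither parameter occurs. For fixed $\rho>0$ and $\varepsilon$, their lower bound stays bounded as $n\to\infty$, while (5) forces the same predictors to have $L=\Omega(n^{1/d})$.

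We have not optimized the constants. Lemma 1 also holds for $d=1$ and $d=2$, which lie outside the scope of (1), and there it gives the rates $n^{-1/2}$ and $n^{-1/2}\log n$. In dimension two this falls short of the rate $\sqrt{\log n/n}$ that the Fourier method attains for optimal matching [2].
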